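# HOW MUCH OPTIMIZATION CAN $k$ STATIC OBSERVATIONS OF A LINEAR REWARD MODEL CERTIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One linear observation of a linear reward model (RM) can identify its initial effect on a fixed target. We ask how well the best $k$ linear observations, chosen in advance, identify its gain after KL-regularized optimization of strength $t$. We study the worst case over instances with unit coefficient norm, feature diameter and target range, allowing any dimension and any number of responses per prompt. For fixed $t<\pi$, the ambiguity is $\Theta(1/k)$. For fixed $t>\pi$, it is $k^{-\alpha(t)+o(1)}$ with $1/2<\alpha(t)<1$; we give a variational formula and explicit bounds for the exponent. The lower bound persists when response ordering, reward variance and $k$ arbitrary quadratic statistics are observed. When $t$ grows with $k$, the ambiguity is $\min\{1,(e^{t/\sqrt2}/k)^{1/2}\}$ up to a factor $k^{o(1)}$, and a design that ignores the target attains it. At matched KL distance $\rho$, among rewards that reach $\rho$ by strength $T$, the threshold moves to $T^2=\pi^2+\tau_\rho^2$ for an explicit $\tau_\rho$. One adaptive observation restores the rate $1/k$ at every fixed strength.

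## 1 INTRODUCTION

A benchmark for reward models is usually fixed before the candidates are known. Its purpose is to predict which candidate will train the better policy, and accuracy alone does this imperfectly (Wen et al., 2025; Razin et al., 2025).

Anonymous (2027) treat this as an identification problem. For linear rewards, they show that observations identify the initial effect of optimization exactly when they span one target-dependent direction. They extend comparisons to finite optimization through an $O(t^2)$ remainder bound and a cover of the unobserved directions. These results assess a given set of observations. They leave open how much a better set could achieve. The Lipschitz bound of Monteiro Paes et al. (2026), combined with principal components, gives ambiguity $O(k^{-1/2})$ from $k$ observations at fixed strength. We know of no sharper published bound, and no published lower bound, for this problem.

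We determine the optimal worst-case rate for norm-bounded linear rewards with bounded features and target. The designer knows everything except the candidate. Strength is normalized so that $t$ bounds the change in log-odds between two responses.

**RQ1: How quickly can further observations reduce the ambiguity at a fixed strength?** The rate is $1/k$ below $t=\pi$ and polynomially slower above it (Theorem 3.2). The threshold is the same for two responses per prompt as for arbitrarily many. Ordering, variance and other quadratic statistics do not improve the exponent above the threshold (Theorem 3.3).

**RQ2: For how long does knowledge of the target help?** Its worst-case advantage vanishes, up to $k^{o(1)}$, as soon as $t\to\infty$. Polynomial decay of the ambiguity ends at $t=\sqrt2\log k$ (Theorem 4.1). One further observation, chosen after seeing the others, squares the target-independent bound (Proposition 4.2).

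**RQ3: Does matching KL distance remove the transition?** No. Reaching KL distance $\rho$ requires strength at least $\tau_\rho$. For rewards that reach it by strength $T$, the exponent is exactly that of the common strength $\sqrt{T^2-\tau_\rho^2}$ (Theorem 4.3).

## 2 PRELIMINARIES AND PROBLEM SETUP

### 2.1 Linear rewards and optimized policies

An *instance* has finitely many prompts $x\sim D_X$, a reference policy $\pi_0$ with finite support, features $\phi(x,y)\in\mathbb R^d$, and a target $r_G$. Within each prompt,

$$\|\phi(x,y)-\phi(x,y')\|\le1,\qquad |r_G(x,y)-r_G(x,y')|\le1.\tag{1}$$

Candidates are $r_w=\langle w,\phi\rangle$ with Euclidean norm $\|w\|\le1$. For coefficient radius $B$ and feature diameter $D$, replace $t$ by $tBD$ throughout. Policies always carry a subscript, and a bare $\pi$ is $3.14\ldots$.

For $u\in\mathbb R^d$, let

$$\pi_u(y\mid x)=\frac{\pi_0(y\mid x)e^{\langle u,\phi(x,y)\rangle}}{Z_x(u)},\qquad Z_x(u)=\mathbb E_{\pi_0}e^{\langle u,\phi\rangle}.$$

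Exact KL-regularized optimization of $r_w$ at strength $t$ returns $\pi_{tw}$. Write

$$F(u)=\mathbb E_x[\mathbb E_{\pi_u}r_G-\mathbb E_{\pi_0}r_G],\qquad \mathrm{KL}(u)=\mathbb E_xD_{\rm KL}(\pi_u\|\pi_0),\qquad G_t(w)=F(tw).$$

Differentiation gives

$$\nabla F(u)=\mathbb E_x\operatorname{Cov}_{\pi_u}(\phi,r_G),\qquad \nabla\mathrm{KL}(u)=\mathbb E_x\operatorname{Cov}_{\pi_u}(\phi,\langle u,\phi\rangle).\tag{2}$$

### 2.2 Static designs and their ambiguity

A *static design* is a matrix $A$ with $k$ rows, and it reveals $Aw$. A row may be a single score gap or a weighted sum of many. The design may depend on the instance and on $t$. Define

$$W_k(t)=\sup_{\text{instances}}\ \inf_A\ \sup\{G_t(w)-G_t(w'):\ \|w\|,\|w'\|\le1,\ Aw=Aw'\}.\tag{3}$$

The initial effect $M_0(w)=\langle\nabla F(0),w\rangle$ needs only one row, so this ambiguity is due to policy movement.

The inner supremum is also the minimax regret of deterministic selection between two candidates. Choosing the identified interval with the larger midpoint loses at most this amount. Conversely, no rule can distinguish $(w,w')$ from $(w',w)$ when $Aw=Aw'$.

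## 3 IDENTIFICATION AT A FIXED STRENGTH

### 3.1 The exponent

Let $\|K\|_p$ denote the $\ell_p$ norm of the singular values $s_1(K)\ge s_2(K)\ge\cdots$. For $1\le p\le2$, define

$$c(p)=\sup\frac{\log\big\|\big[\sqrt{\mu_i\nu_j}\,e^{\mathrm i\langle a_i,b_j\rangle}\big]_{ij}\big\|_p}{\max_i\|a_i\|\,\max_j\|b_j\|}.\tag{4}$$

The supremum is over probability vectors $\mu,\nu$ and finite families of real vectors of any dimension with nonzero denominator.

**Lemma 3.1 (Explicit bounds).** *We have*

$$\sup_{0<s<1}\frac{1-s^2-(1-s^p)^{2/p}}{2s}\ \le\ c(p)\ \le\ \sup_{0<s<1}\frac{s^{p-1}-s}{1+s^p}.\tag{5}$$

*The map $\beta\mapsto c(1/\beta)$ is a continuous increasing bijection from $[1/2,1]$ onto $[0,1]$.*

We can therefore define $\alpha(t)$ by

$$c(1/\alpha(t))=\min\{1,\pi/t\}.\tag{6}$$

It equals $1$ up to $t=\pi$ and then decreases strictly. Appendix A.1 also shows that

$$1-\alpha((1+\delta)\pi)\sim\frac{\delta}{\log(1/\delta)}\quad(\delta\downarrow0),\qquad \alpha(t)-\tfrac12=\Theta(1/t)\quad(t\to\infty).\tag{7}$$

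The two sides of (5) are close. Evaluating them numerically gives, for example, $0.83\le\alpha(2\pi)\le0.85$.

### 3.2 The optimal rate

**Theorem 3.2 (Transition at $\pi$).** *For each fixed $t>0$, as $k\to\infty$,*

$$W_k(t)=k^{-\alpha(t)+o(1)}.$$

*If $t<\pi$, then $W_k(t)=\Theta(1/k)$, with constants depending only on $t$.*

The threshold comes from complex zeros of the Gibbs normalizer. By (1), the phases $\langle b,\phi\rangle$ at one prompt lie in an interval of length $\|b\|$. Hence, under any response distribution,

$$\big|\mathbb Ee^{\langle a+\mathrm ib,\phi\rangle}\big|\ge\cos(\|b\|/2)\,\mathbb Ee^{\langle a,\phi\rangle}\qquad(\|b\|<\pi).\tag{8}$$

Two responses can produce a zero at $\|b\|=\pi$. The main step of the upper bound turns (8) into a low-rank approximation of the policy, uniformly in the dimension and the number of responses (Lemma A.1).

### 3.3 What ordering and quadratic statistics leave unresolved

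**Theorem 3.3 (Indistinguishable rewards with opposite gains).** *Fix $t>\pi$ and $\beta>\alpha(t)$. For all large $k$, there is an instance with two responses per prompt with the following property. Given any $k$ polynomials of degree at most two in $w$, there are candidates $w_+,w_-$ that*

1. *agree on all $k$ polynomials;*
2. *have the same strict response ordering at every prompt;*
3. *have the same score distribution, the same reward variance, and the same KL distance at every strength;*

*and satisfy $G_t(w_+)=-G_t(w_-)\ge k^{-\beta}$.*

One of the polynomials may be $M_0$. The theorem thus combines, in one quantitative example, the two failures that Anonymous (2027) exhibit separately: equal ordering and variance, and equal local effects.

## 4 FROM FIXED STRENGTH TO LONG HORIZONS AND MATCHED KL

### 4.1 Growing optimization strength

Set $\theta_k(t)=e^{t/\sqrt2}/(2k)$.

**Theorem 4.1 (Long horizons).** *For every instance, $k$ and $t$, some static design that does not depend on $r_G$ has ambiguity at most $t\sqrt{\theta_k(t)}$. For every sequence $t_k\to\infty$,*

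$$W_k(t_k)=k^{o(1)}\min\Big\{1,\sqrt{e^{t_k/\sqrt2}/k}\Big\}.\tag{9}$$

The design observes principal components under the response distribution proportional to $\max_{\|u\|\le t}\pi_u(y\mid x)$. Using the likelihood-ratio bound $\pi_u\le e^t\pi_0$ instead would give $e^t$ in place of $e^{t/\sqrt2}$.

### 4.2 One adaptive observation

**Proposition 4.2 (A second round).** *Follow the design of Theorem 4.1 by one linear observation chosen from its outcome and the target. This observation can be chosen so that the identified interval for $G_t$ has length at most $t^2\theta_k(t)$. For fixed $t$, no deterministic adaptive choice of $k$ linear observations has worst-case ambiguity $o(1/k)$.*

The loss above $\pi$ is therefore caused by fixing all observations in advance.

### 4.3 Comparison at matched KL distance

Define

$$\kappa(\tau)=\lambda-1-\log\lambda,\qquad \lambda=\frac{\tau}{1-e^{-\tau}},\qquad \tau_\rho=\kappa^{-1}(\rho).$$

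Then $\kappa(\tau)$ is the largest KL distance attainable at strength $\tau$ (Appendix A.5).

Let $t_w(\rho)$ solve $\mathrm{KL}(tw)=\rho$. The matched-KL certificate of Anonymous (2027, Theorem 4.3) requires a uniform bound $T$ on this strength, and we impose the same restriction. Define $W_k^{\rm KL}(\rho,T)$ as in (3), using the gains $F(t_w(\rho)w)$ and only candidates with $t_w(\rho)\le T$.

**Theorem 4.3 (Matched-KL threshold).** *Fix $\rho>0$ and $T>\tau_\rho$, and put $T_\rho=\sqrt{T^2-\tau_\rho^2}$. Then*

$$W_k^{\rm KL}(\rho,T)=k^{-\alpha(T_\rho)+o(1)}.$$

*If $T^2<\pi^2+\tau_\rho^2$, the ambiguity is $\Theta(1/k)$, with constants depending only on $\rho$ and $T$.*

At $\rho=0.2$, the threshold is $T\approx3.39$. For fixed $T$, increasing $\rho$ can only improve the exponent. The reason is that a reward which moves the policy appreciably must spend part of its norm on a few high-variance directions, and these are cheap to observe.

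## 5 CONCLUSION

For bounded linear reward classes, static evaluation attains the worst-case rate $1/k$ below strength $\pi$. Above $\pi$ the exponent falls toward $1/2$, and polynomial decay ends at strength $\sqrt2\log k$.

These results concern identification over the whole feasible set, under exact Gibbs optimization. The hard instances grow with $k$. The optimal rows aggregate many scores, the constants in Theorem 3.2 can be very large, and we do not show that its design can be computed efficiently. We have not found a closed form for $c(p)$. Whether the lower bound in (5) is exact remains open.

## A PROOFS AND CONSTRUCTIONS

### A.1 Bounds on the exponent

**Upper bound in (5).** Call the right-hand side $c_+$. Take $\|a_i\|,\|b_j\|\le1$ and set $K(\xi)=[\sqrt{\mu_i\nu_j}e^{\mathrm i\xi\langle a_i,b_j\rangle}]$, padded with zero weights to be square. Then $K'=\mathrm i\sum_lX_lKY_l$, where $X_l=\operatorname{diag}(a_{il})$ and $Y_l=\operatorname{diag}(b_{jl})$.

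Express $X_l$ and $Y_l$ in the left and right singular bases of $K$, respectively, and put $z_{mn}=\sum_l(X_l)_{mn}(Y_l)_{nm}$. Then $z_{nm}=\bar z_{mn}$. Since $\sum_lX_l^2\preceq I$ and $\sum_lY_l^2\preceq I$, Cauchy–Schwarz gives $\sum_n|z_{mn}|\le1$. For $p>1$,

$$\frac{d}{d\xi}\|K\|_p^p=-\frac p2\sum_{m,n}(s_m^{p-1}s_n-s_n^{p-1}s_m)\operatorname{Im}z_{mn}\le\frac{pc_+}2\sum_{m,n}(s_m^p+s_n^p)|z_{mn}|\le pc_+\|K\|_p^p.$$

As $\|K(0)\|_p=1$, we get $\|K(\xi)\|_p\le e^{c_+\xi}$. The case $p=1$ follows by letting $p\downarrow1$, since $c_+\le1$ with equality at $p=1$.

**Lower bound in (5).** Write $c=c(p)$. Every matrix $K$ in (4) satisfies

$$\|K\|_p\le\big(\mathbb E_\mu e^{c\|a\|^2}\,\mathbb E_\nu e^{c\|b\|^2}\big)^{1/2}.\tag{10}$$

To see this, note that $K^{\otimes m}$ has the same form, with concatenated vectors. Group its rows and columns by the lengths of these vectors, obtaining polynomially many blocks in $m$. A block with lengths $R,R'$ and masses $\mu',\nu'$ has norm at most $\sqrt{\mu'\nu'}e^{c(R^2+R'^2)/2}$. This is at most the $m$th power of the right-hand side of (10). Sum the blocks, take $m$th roots, and let $m\to\infty$.

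Now consider the kernel $e^{\mathrm iab}$ with $a,b\sim N(0,v)$. Round $a$ and $b$ toward zero on increasingly fine and wide finite grids. The kernels converge in Hilbert–Schmidt norm, so (10) passes to the limit by Fatou's lemma. It gives $\|K\|_p^{-2}\ge1-2cv$, which is trivial if $2cv\ge1$.

Mehler's formula for the orthonormal Hermite functions states that

$$\sum_j(\mathrm is)^j\varphi_j(a)\varphi_j(b)\ \propto\ \exp\Big(\frac{2\mathrm is\,ab}{1+s^2}-\frac{1-s^2}{1+s^2}\cdot\frac{a^2+b^2}2\Big).$$

After rescaling the variables, this is our weighted kernel with $v=s/(1-s^2)$. Since $\|K\|_2=1$, its singular values are $\sqrt{1-s^2}\,s^j$, $j\ge0$. Substitution gives the lower bound.

**Remaining claims.** By (5), $c(2)=0$, $c(1)=1$, and $c(p)>0$ for $p<2$. By Hölder's inequality, $c(1/\beta)$ is a supremum of continuous convex functions of $\beta$. Being finite, it is convex and continuous on $[1/2,1]$. It vanishes only at $1/2$, so it increases strictly. This proves Lemma 3.1.

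At $p=1+\epsilon$, the upper bound in (5) is at most $\sup_s(s^\epsilon-s)\le\epsilon^\epsilon$. The lower bound at $s=\epsilon$ is $\epsilon^\epsilon-O(\epsilon)$. Thus $1-c(1+\epsilon)\sim\epsilon\log(1/\epsilon)$. Near $\beta=1/2$, convexity gives $c(1/\beta)\le2\beta-1$, while the lower bound at $s=1/2$ has positive derivative in $\beta$. These estimates give (7). ∎

### A.2 The upper bound at fixed strength

For a function $H(i,u)$ of a finite index $i$ and a parameter $\|u\|\le t$, let

$$N_p(H)=\sup\big\|[\sqrt{\mu_i\nu_j}\,H(i,u_j)]\big\|_p,$$

with the supremum over finite families $(u_j)$ and probability vectors $\mu,\nu$. By (4),

$$N_p(e^{\mathrm i\langle a_i,u\rangle})\le e^{c(p)t\max_i\|a_i\|}.\tag{11}$$

Let $\|h\|_{\rm m}$ be the least constant with $N_p(hH)\le\|h\|_{\rm m}N_p(H)$ for all $H$. This norm dominates $\sup|h|$, is submultiplicative, and is subadditive over pointwise convergent series. In particular $\|e^h\|_{\rm m}\le e^{\|h\|_{\rm m}}$. For Hilbert-space-valued $f,g$,

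$$\|\langle f(i),g(u)\rangle\|_{\rm m}\le\sup\|f\|\,\sup\|g\|.\tag{12}$$

Indeed, each coordinate product $f_lg_l$ can be absorbed into $\mu,\nu$ and diagonal unitary factors, at cost $\|f_l\|_{L_2(\mu)}\|g_l\|_{L_2(\nu)}$. Sum over $l$ and apply Cauchy–Schwarz.

**Lemma A.1 (Uniform inversion of the normalizer).** *Suppose $tc(p)<\pi$. For $i=(x,y,y')$, put*

$$h(i,u)=\frac{\pi_u(y\mid x)\,\pi_u(y'\mid x)}{\pi_0(y\mid x)\,\pi_0(y'\mid x)}.$$

*Then $N_p(h)\le C(t,p)$ for every instance.*

*Proof.* Choose $\tau\in(tc(p),\pi)$. Set $\Lambda=1/\cos(\tau/2)$ and $M=\lceil4\Lambda^2e^{4t}\rceil$. Translating the features of a prompt does not change $h$, so we may assume $\|\phi\|\le1$.

*Step 1: reduce to $M$ responses.* Let $\mathcal E$ be a Hilbert-space feature map with $\langle\mathcal E(a),\mathcal E(b)\rangle=e^{t\langle a,b\rangle}$. It has norm at most $e^{t/2}$ on the unit ball, and $Z_x(u)=\langle\mathbb E_{\pi_0}\mathcal E(\phi),\mathcal E(u/t)\rangle$. By independent sampling, each prompt has responses $y_1,\dots,y_M$ whose average of $\mathcal E(\phi)$ is within $e^{t/2}/\sqrt M$ of $\mathbb E_{\pi_0}\mathcal E(\phi)$. Put

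$$\widehat Z_x(u)=\frac1M\sum_le^{\langle u,\phi(x,y_l)\rangle}.$$

By (12), $\|\widehat Z-Z\|_{\rm m}\le e^t/\sqrt M$.

Translate again so that the sampled features of each prompt have mean zero. This keeps $\|\phi\|\le1$ and multiplies both normalizers by a factor whose multiplier norm is at most $e^t$. Now

$$\|\widehat Z-Z\|_{\rm m}\le\frac1{2\Lambda},\qquad \widehat Z_x\ge1\ \text{ on }\mathbb R^d,\tag{13}$$

the second by Jensen's inequality.

*Step 2: invert the sampled normalizer.* Let $B_x$ be a $d\times M$ matrix whose nonzero columns form an orthonormal basis for the span of the sampled features. For $z\in\mathbb C^M$, set

$$f_{x,n}(z)=e^{-\sum_lz_l^2}\,\widehat Z_x(B_xz)^{-n}.$$

By (8) and (13), this function is holomorphic for $\|\operatorname{Im}z\|<\pi$, and $|f_{x,n}(a+\mathrm ib)|\le\Lambda^ne^{\tau^2-\|a\|^2}$ for $\|b\|\le\tau$. Shift the contour in $\hat f(\xi)=(2\pi)^{-M}\int f(a)e^{-\mathrm i\langle\xi,a\rangle}da$ by $-\mathrm i\tau\xi/\|\xi\|$. This gives

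$$|\hat f_{x,n}(\xi)|\le e^{\tau^2}\Lambda^ne^{-\tau\|\xi\|}.$$

Fourier inversion yields

$$\widehat Z_x(u)^{-n}=e^{\|B_x^\top u\|^2}\int_{\mathbb R^M}\hat f_{x,n}(\xi)\,e^{\mathrm i\langle B_x\xi,u\rangle}\,d\xi.$$

The exponent $\|B_x^\top u\|^2$ is a sum of $M$ squared inner products, so its multiplier norm is at most $Mt^2$. By (11),

$$N_p(\widehat Z^{-n})\le\Lambda^n\,e^{Mt^2+\tau^2}\int_{\mathbb R^M}e^{-(\tau-tc(p))\|\xi\|}d\xi=:C_0\Lambda^n.$$

*Step 3: sum the errors.* By (13), $Z^{-2}=\sum_{n\ge0}(n+1)(\widehat Z-Z)^n\widehat Z^{-n-2}$. Therefore $N_p(Z^{-2})\le C_0\Lambda^2\sum_n(n+1)2^{-n}$. The remaining factor $e^{\langle u,\phi(x,y)+\phi(x,y')\rangle}$ of $h$ has multiplier norm at most $e^{2t}$. ∎

**Proposition A.2 (Observing the gradients).** *Suppose $tc(p)<\pi$. For every instance, center $u_0$ and $k\ge1$, some subspace $S$ of dimension at most $8k$ satisfies*

$$\|P_{S^\perp}\nabla F(u)\|+\|P_{S^\perp}\nabla\mathrm{KL}(u)\|\le C(t,p)(1+\|u_0\|)\,k^{-1/p}\qquad(\|u-u_0\|\le t).$$

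*Proof.* Apply Lemma A.1 with reference policy $\pi_{u_0}$. Let $\mu$ be the law of $i=(x,y,y')$ with independent $y,y'\sim\pi_{u_0}$, and let $\psi_i=\phi(x,y)-\phi(x,y')$. By (2), each gradient at $u_0+u$ has the form

$$z(u)=\sum_i\mu_iH(i,u)\psi_i,$$

where $H$ is $h/2$ times either $r_G(x,y)-r_G(x,y')$ or $\langle u_0+u,\psi_i\rangle$. By (12), $N_p(H)\le N:=C(t,p)(1+\|u_0\|)$.

Fix $(u_j)$ and $\nu$. The matrix with columns $\sqrt{\nu_j}z(u_j)$ factors as $\Psi\mathbf H$, with $\|\Psi\|_2\le1$ and $\|\mathbf H\|_p\le N$. The best rank-$k$ approximations of the factors satisfy

$$\|\Psi-\Psi_k\|_{\rm op}\le k^{-1/2},\qquad \|\mathbf H-\mathbf H_k\|_2\le Nk^{1/2-1/p}.$$

Moreover, $\Psi\mathbf H-(\Psi-\Psi_k)(\mathbf H-\mathbf H_k)$ has rank at most $2k$. So some orthogonal projection $Q$ of rank at most $2k$ has $\mathbb E_\nu z^\top(I-Q)z\le N^2k^{-2/p}$.

Apply the minimax theorem to the compact convex sets $\{0\preceq Q\preceq I,\ \operatorname{tr}Q\le2k\}$ and $\operatorname{conv}\{z(u)z(u)^\top\}$. It gives one $Q$ with $z(u)^\top(I-Q)z(u)\le N^2k^{-2/p}$ for all $u$. The eigenvectors of $Q$ with eigenvalue above $1/2$ span a space $S$ of dimension at most $4k$, and $P_{S^\perp}\preceq2(I-Q)$. Add the spaces obtained for the two gradients. ∎

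Take $u_0=0$ and observe a basis of $S$. Integrating along the segment from $tw'$ to $tw$ gives $W_k(t)=O(k^{-1/p})$ whenever $tc(p)<\pi$. This covers every $1/p\in[1/2,\alpha(t))$, and also $p=1$ when $t<\pi$. The upper bounds of Theorem 3.2 follow.

### A.3 The lower bounds at fixed strength

Let $\sigma(a)=1/(1+e^{-a})$. In this subsection each prompt has responses $0$ and $1$, and response $0$ has zero features and zero target.

**Lemma A.3 (The rate $1/k$).** *For each $k$ there is an instance such that, for every $k$-row design $A$ and $0<s\le1$, some $u\in\ker A$ has $\|u\|=s$, $\mathrm{KL}(u)=\mathrm{KL}(-u)$, and*

$$F(-u)-F(u)\ge\frac{s^3}{350(k+1)}.$$

*Proof.* Take $n=10(k+1)$ equally likely prompts and a uniform reference policy. Response $1$ at prompt $i$ has feature $e_i$ and target $1$. Then $\mathrm{KL}$ is even and $F$ is odd.

The space $E=\ker A\cap\mathbf1^\perp$ has dimension at least $0.9n$, so $\|P_Ee_j\|^2\ge0.9$ for some $j$. Let $u=sP_Ee_j/\|P_Ee_j\|$. The odd function $g(a)=a/4+1/2-\sigma(a)$ lies between $a^3/54$ and $a^3/48$ on $[0,1]$. Hence

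$$-nF(u)=\sum_ig(u_i)\ge s^3\Big(\frac{0.9^{3/2}}{54}-\frac{0.1^{3/2}}{48}\Big)\ge\frac{s^3}{70}.\qquad∎$$

Above $\pi$, we construct gradients that no small subspace captures. Say that a finitely supported random parameter $u$ has *spread $\gamma$* on an $n$-dimensional subspace $V$ if

$$\mathbb E\langle\nabla F(u),v\rangle^2\ge\gamma^2\|v\|^2/n\qquad(v\in V).$$

**Lemma A.4 (From spread to ambiguity).** *Suppose $u$ has spread $\gamma\in(0,1]$ on $V$. Let $E\subseteq V$ have at least half the dimension of $V$, and let $0<\epsilon\le1/4$. Then some $u$ in the support and some $v\in E$ with $\|v\|\le\epsilon$ satisfy*

$$F(u+v)-F(u-v)\ge\frac{\epsilon\gamma}{2N},\qquad N=\lceil\log_2(8/\gamma)\rceil.$$

*Proof.* We have $\mathbb E\|P_E\nabla F(u)\|^2\ge\gamma^2/2$. So for some $u$ and some unit $v\in E$, the odd function $\Gamma(\zeta)=F(u+\zeta v)-F(u-\zeta v)$ has $\Gamma'(0)\ge\gamma$.

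Center the target in $[-1/2,1/2]$ at each prompt. By (8), $\Gamma$ is holomorphic and bounded by $2$ on the unit disk. Its Taylor polynomial $P$ of degree $N$ is therefore within $3\epsilon4^{-N}$ of it on $[-\epsilon,\epsilon]$. Bernstein's inequality states that $\epsilon|P'(0)|\le N\max_{[-\epsilon,\epsilon]}|P|$. Thus

$$\epsilon\gamma\le N\max_{[-\epsilon,\epsilon]}\Gamma+3\epsilon N4^{-N},$$

and $3N4^{-N}\le\gamma/2$. ∎

**Proposition A.5 (The hard instance).** *Fix $t>\pi$ and $\alpha(t)<\beta\le1$. For all large $n$, there is a two-response instance with parameter space $V_0\oplus V$, where $\dim V_0=O(\log n)$ and $\dim V=n$, and a random $u\in V_0$ with $\|u\|\le t$, such that:*

1. *$u$ has spread $n^{-\beta}$ on $V$;*
2. *all within-prompt score gaps of $r_u$ have magnitude $\Omega(1/\log n)$;*
3. *an involution of the prompts preserves $D_X$, $\pi_0$ and the $V_0$-features, and negates the target and the $V$-features.*

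*Proof.* Put $p=1/\beta$. Choose $\eta\in(0,1)$ so that $t'=t\sqrt{1-\eta^2}$ satisfies $t'c(p)>\pi$. Then some matrix $K_0$ in (4), with denominator $R$, has

$$\log\|K_0\|_p>\pi R/t'.\tag{14}$$

By a small rational perturbation, its inner products lie in $Q^{-1}\mathbb Z$ for an integer $Q$. Rescale the two families reciprocally so that both have radius $\sqrt R$.

*Step 1: obtain many large singular values.* The probabilities $\lambda_l=s_l(K_0)^p/\|K_0\|_p^p$ have entropy $H>0$, because $\|K_0\|_p>1=\|K_0\|_2$. The singular values of $K_0^{\otimes m}$ are $\|K_0\|_p^m(\lambda_{l_1}\cdots\lambda_{l_m})^\beta$.

By Chebyshev's inequality, for large $m$ the products within a factor $e^{m^{2/3}}$ of $e^{-mH}$ have total mass at least $1/2$. There are therefore at least $\frac12e^{mH-m^{2/3}}$ of them. Take the least $m$ for which this number is at least $2n$. Then $m\sim(\log n)/H$ and

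$$s_{2n}(K_0^{\otimes m})\ge\|K_0\|_p^m\,n^{-\beta-o(1)}.$$

Append the coordinate $(2Q)^{-1/2}$ to all concatenated vectors, which multiplies the matrix by a constant phase. After normalizing the vectors, the matrix is $K=[\sqrt{\mu_i\nu_j}e^{\mathrm i\Theta_{ij}}]$, where

$$\Theta_{ij}=\xi t'\langle a_i,b_j\rangle,\qquad \xi=\frac{mR+1}{t'},\qquad \|a_i\|,\|b_j\|\le1,\qquad |\Theta_{ij}|\ge\frac1{2Q}.$$

These vectors lie in a space $V_0$ of dimension $O(m)$.

We have $s_{2n}(K)\le s_n(\operatorname{Re}K)+s_n(\operatorname{Im}K)$. By (14), there are $\vartheta\in\{0,-\pi/2\}$ and a fixed $\delta>0$ such that $C=[\sqrt{\mu_i\nu_j}\cos(\Theta_{ij}+\vartheta)]$ satisfies, for large $n$,

$$e^{-\pi\xi}s_n(C)\ge n^{-\beta+\delta}.\tag{15}$$

*Step 2: choose the $V$-features.* Let the columns of $Y$ be the top $n$ left singular vectors of $C$, and let $Y_i\in V=\mathbb R^n$ be its rows. Put

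$$\psi_i=Y_i/\|Y_i\|,\qquad \omega_i=\sqrt{\mu_i/n}\,\|Y_i\|,$$

discarding indices with $\omega_i=0$. Cauchy–Schwarz gives $\Omega:=\sum_i\omega_i\le1$. Let $z_j=\sum_i\omega_i\cos(\Theta_{ij}+\vartheta)\psi_i$. The matrix with columns $\sqrt{\nu_j}z_j$ is $Y^\top C/\sqrt n$, so

$$\sum_j\nu_j\langle z_j,v\rangle^2\ge s_n(C)^2\|v\|^2/n.\tag{16}$$

*Step 3: produce a cosine from reference probabilities.* The characteristic function of the logistic distribution gives

$$\int_{\mathbb R}\sigma'(a-q)\cos(\xi q+\vartheta)\,dq=\chi\cos(\xi a+\vartheta),\qquad \chi=\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi\xi}.$$

For $|a|\le t$, restricting the integral to $|q|\le L:=t+2\log n$ changes it by at most $2n^{-2}$. A sufficiently fine uniform grid $q_1,\dots,q_N$ therefore satisfies

$$\Big|\frac{2L}N\sum_l\sigma'(a-q_l)\cos(\xi q_l+\vartheta)-\chi\cos(\xi a+\vartheta)\Big|\le3n^{-2}\qquad(|a|\le t).\tag{17}$$

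*Step 4: assemble the instance.* Prompt $(i,l,\varsigma)$, with $\varsigma=\pm1$, has probability $\omega_i/(2N\Omega)$. Its response $1$ has

$$\pi_0=\sigma(-q_l),\qquad \phi=\big(\sqrt{1-\eta^2}\,a_i,\ \varsigma\eta\psi_i\big),\qquad r_G=\varsigma\cos(\xi q_l+\vartheta).$$

Condition (1) holds, and flipping $\varsigma$ gives property 3. Let $u=tb_j$ with $j\sim\nu$. Its score gaps are $\Theta_{ij}/\xi$, which gives property 2. By (17),

$$P_V\nabla F(tb_j)=\frac{\eta}{2L\Omega}(\chi z_j+\varepsilon_j),\qquad \|\varepsilon_j\|\le3n^{-2}.$$

For unit $v\in V$, (15) and (16) now give

$$\big(\mathbb E\langle\nabla F(u),v\rangle^2\big)^{1/2}\ge\frac\eta{2L}\big(n^{-\beta+\delta-1/2}-3n^{-2}\big)\ge n^{-\beta-1/2}$$

for large $n$. This is property 1. ∎

**Proof of Theorem 3.3.** By continuity of $\alpha$, choose $s\in(\pi,t)$ and $\beta'$ with $\alpha(s)<\beta'<\min\{\beta,1\}$. Apply Proposition A.5 with $s$, $\beta'$ and $n=k\lceil\log^2k\rceil$.

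Regard each given polynomial as a polynomial $P$ in $tw$. Then $P(u+v)-P(u-v)=2\langle\nabla P(u),v\rangle$, and $\nabla P$ is affine. All these differences vanish for every $u\in V_0$ once $v\in V$ satisfies at most $k(\dim V_0+1)\le n/2$ linear equations. Let $E$ be their solution space.

Apply Lemma A.4 with $\epsilon$ a small multiple of $1/\log n$, chosen below both $t-s$ and the smallest score gap. Put $w_\pm=(u\pm v)/t$. These candidates agree on the polynomials and have the ordering of $r_u$. The involution exchanges their scores and negates the target. This gives claim 3 and

$$G_t(w_+)=-G_t(w_-)=\Omega(n^{-\beta'}/\log^2n),$$

which exceeds $k^{-\beta}$ for large $k$. ∎

Lemma A.3 and Theorem 3.3 complete the proof of Theorem 3.2.

### A.4 Long horizons and adaptivity

**Upper bound in Theorem 4.1.** Fix a prompt. Let $u_y$ maximize $\pi_u(y)$ over $\|u\|\le t$. Put $S=\sum_y\pi_{u_y}(y)$ and $q(y)=\pi_{u_y}(y)/S$. For independent $y,y'\sim q$,

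$$\mathbb E\,\frac{\pi_{u_y}(y')}{\pi_{u_{y'}}(y')}=\frac1S.$$

Apply Jensen's inequality to the logarithm. The log-normalizers cancel in expectation, leaving

$$\log S\le\mathbb E\langle u_{y'},\phi(y')-\mathbb E_q\phi\rangle\le t\sqrt{\operatorname{tr}\operatorname{Cov}_q\phi}\le t/\sqrt2.$$

The last step uses $\operatorname{tr}\operatorname{Cov}_q\phi=\frac12\mathbb E\|\phi(y)-\phi(y')\|^2$. Thus $\pi_u\le e^{t/\sqrt2}q$ for all $\|u\|\le t$.

Observe the top $k$ eigenvectors of $\mathbb E_x\operatorname{Cov}_{q}\phi$, a matrix of trace at most $1/2$. For $v$ orthogonal to them,

$$\mathbb E_x\operatorname{Var}_{\pi_u}\langle v,\phi\rangle\le\theta_k(t)\|v\|^2\qquad(\|u\|\le t).\tag{18}$$

By (2), $|\langle\nabla F(u),v\rangle|\le\frac12\sqrt{\theta_k(t)}\|v\|$. Integrating over a segment of length at most $2t$ proves the bound. Together with $W_k\le1$, it gives the upper half of (9).

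**Lower bound in Theorem 4.1.** Write $t=t_k$. Fix $\beta\in(1/2,1)$, $\eta\in(0,1/3)$, and a constant $s>\pi$ with $\alpha(s)<\beta$. Put

$$J=\big\lfloor\min\{e^{t/\sqrt2},k\}^{1-\eta}\big\rfloor-1,\qquad n=\lceil2k/J\rceil.$$

Both tend to infinity. Take the instance of Proposition A.5 for $(s,\beta,n)$, with features $(\phi^0,\phi^V)$ and random parameter $u$.

Split each response $y$ into $J$ equally likely copies $(y,l)$ with the same target. With $a=\sqrt{(1-3\eta^2)/2}$, give them the features

$$\big(ae_l,\ \eta\phi^0(x,y),\ \eta\phi^V(x,y)\otimes e_l\big).$$

Squared distances are at most $2a^2+3\eta^2=1$. For uniform $l$, independent of $u$, consider

$$\tilde u=\big(a^{-1}\log(J+1)\,e_l,\ u/\eta,\ 0\big).$$

Its norm is at most $(1-\eta/2)t+s/\eta\le t-1$ for large $k$. Its policy is the product of $\pi_u$ and the distribution $p_l=\frac12e_l+\frac1{2J}\mathbf1$ on copies. By (2), its gradient on $V\otimes\mathbb R^J$ is $\eta\,P_V\nabla F(u)\otimes p_l$.

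Since $\mathbb E\,p_lp_l^\top\succeq I/(4J)$, the parameter $\tilde u$ has spread $\eta n^{-\beta}/2$ on a space of dimension $nJ\ge2k$. Intersect this space with $\ker A$ and apply Lemma A.4 with $\epsilon=1/4$. We obtain $W_k(t)=\Omega(n^{-\beta}/\log k)$, where

$$n=O\big(k^\eta\max\{1,ke^{-t/\sqrt2}\}\big).$$

Since $\eta$ and $\beta-1/2$ can be arbitrarily small, (9) follows. ∎

**Proof of Proposition 4.2.** The first round reveals the projection $w_0$ of $w$ on the observed space. Next observe $\langle\nabla F(tw_0),w\rangle$. For $v=t(w-w_0)$ and $\|u\|\le t$, (18) gives

$$|v^\top\nabla^2F(u)v|=\big|\mathbb E_x\mathbb E_{\pi_u}[(r_G-\mathbb E_{\pi_u}r_G)\langle v,\phi-\mathbb E_{\pi_u}\phi\rangle^2]\big|\le t^2\theta_k(t).$$

The observed linear approximation at $tw_0$ is therefore within $t^2\theta_k(t)/2$ of $G_t(w)$. For the lower bound, answer zero to every query and apply Lemma A.3, with $s=\min\{1,t\}$, to the resulting rows. ∎

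### A.5 Matched KL distance

If $\|u\|\le\tau$, the likelihood ratio $\ell=\pi_u/\pi_0$ at a prompt has mean one and lies in some interval $[a,ae^\tau]$. Bounding $\ell\log\ell$ by its chord gives

$$\mathbb E\,\ell\log\ell\le\log a+\frac{(1-a)\tau}{1-e^{-\tau}}\le\kappa(\tau).$$

Equality holds for a two-response prompt whose likelihood ratios are the endpoints, with $a=(1-e^{-\tau})/\tau$. Thus $\mathrm{KL}(u)\le\kappa(\|u\|)$, and this bound is attained.

**Upper bound in Theorem 4.3.** Suppose $T_\rho c(p)<\pi$. Choose $\tau\in(0,\tau_\rho)$ and $\eta>0$ such that $R=\sqrt{T^2-\tau^2}+\eta$ satisfies $Rc(p)<\pi$.

Let $S$ be the space in (18) for strength $T$ and a constant number $m$ of rows. By (2) and (18), for $\|u\|\le T$,

$$|\mathrm{KL}(u)-\mathrm{KL}(P_Su)|\le\tfrac12T^2\sqrt{\theta_m(T)}.$$

Choose $m$ so that the right-hand side is at most $\rho-\kappa(\tau)$. Then $\mathrm{KL}(u)\ge\rho$ forces $\|P_Su\|\ge\tau$, and hence $\|u-P_Su\|\le R-\eta$.

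Take an $\eta$-net of the radius-$T$ ball of $S$. Its size does not depend on $k$ or on the instance. Observe $S$, together with the space of Proposition A.2 for radius $R$ at each net point. Dividing the budget equally among the net points uses at most $k$ rows when $k$ is large.

Suppose $Aw=Aw'$ and $t'=t_{w'}(\rho)\le t=t_w(\rho)\le T$. Both $tw$ and $tw'$ have KL distance at least $\rho$, and their projections on $S$ agree. They therefore lie in a common radius-$R$ ball about a net point, so

$$|F(tw)-F(tw')|+|\rho-\mathrm{KL}(tw')|=O(k^{-1/p}).\tag{19}$$

It remains to move from $t$ to $t'$ along $w'$. Write $V_s=\mathbb E_x\operatorname{Var}_{\pi_{sw'}}(r_{w'})$. Then

$$\tfrac d{ds}\mathrm{KL}(sw')=sV_s,\qquad \big|\tfrac d{ds}F(sw')\big|\le\tfrac12\sqrt{V_s}.$$

Likelihood ratios along this path are at most $e^T$, so $V_{s'}\le e^TV_s$ for $s',s\le T$. For $s\in[t',t]$, integration gives $\rho\le e^Ts^2V_s/2$. Consequently,

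$$|F(tw')-F(t'w')|\le\sqrt{e^T/(8\rho)}\,\big(\mathrm{KL}(tw')-\rho\big).$$

With (19), this proves $W_k^{\rm KL}=O(k^{-1/p})$.

**Lower bound in Theorem 4.3.** Fix $0<s<T_\rho$ and put $\bar z=\sqrt{T^2-s^2}>\tau_\rho$. Take a two-response prompt attaining $\kappa(\tau_\rho)$, with zero target and features $0,e_0$ in a new coordinate. Its KL distance $\kappa_0(z)$ at parameter $ze_0$ is continuous and strictly increasing for $z\ge0$, and $\kappa_0(\tau_\rho)=\rho$. Choose a constant $\delta\in(0,1)$ with

$$\delta\kappa(s)\le\rho\le(1-\delta)\kappa_0(\bar z).$$

Give this prompt probability $1-\delta$. Give the remaining probability to the instance of Lemma A.3 or, when $s>\pi$, to that of Theorem 3.3 at strength $s$.

Restrict any design to the original coordinates. Either result supplies $u_\pm$ with equal observations, equal KL distances, and norms at most $s$. By the intermediate value theorem, one $z\in[0,\bar z]$ gives both $(u_\pm,z)$ mean KL distance $\rho$. The candidates $(u_\pm,z)/T$ are feasible and indistinguishable, and they reach $\rho$ exactly at strength $T$. Their gains differ by $\delta$ times the original difference.

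Lemma A.3 gives $W_k^{\rm KL}=\Omega(1/k)$. When $T_\rho>\pi$, Theorem 3.3 gives $W_k^{\rm KL}\ge k^{-\alpha(s)-o(1)}$. Letting $s\uparrow T_\rho$ completes the proof. ∎

## B RELATED WORK

**Identification and reward optimization.** Skalse et al. (2023) study which reward ambiguities matter for downstream tasks. Anonymous (2027) introduce the setting used here, and our design for the local effect is their row-space condition. We optimize over designs and determine the resulting rate after the policy moves. Monteiro Paes et al. (2026) bound the change in gain by the $L_2$ distance between rewards. Aouad et al. (2026) bound the gain achievable from a given amount of preference data. Their budget limits training information, whereas ours limits observations of a trained candidate.

**Linear approximation of nonlinear functions.** Observing leading gradient directions is the idea behind active subspaces (Constantine et al., 2014). Barron (1993) used Fourier components of sigmoidal networks to obtain lower bounds for linear approximation. Shalev-Shwartz et al. (2011) approximate a sigmoid by a kernel with dimension-free norm bounds. Wu & Long (2022) characterize widths of two-layer networks on the sphere through kernel spectra, and find that the decay for smooth activations depends on the weight norm. Our lower bound uses the same Fourier and spectral principles. Our upper bounds must also handle normalizers with arbitrarily many terms, which are not functions of a single inner product.

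**Analytic tools.** Zero-free regions are a standard route to approximating partition functions (Barvinok, 2016). Lemma A.1 combines Maurey's sampling argument (Pisier, 1981) with approximation followed by a geometric series, as in Newman's (1975) proof of Wiener's lemma. The upper bound in (5) adapts entangling-rate calculations (Dür et al., 2001; Childs et al., 2003) to Schatten norms. The same expression occurs in the study of the numerical index of $L_p$ (Martín et al., 2011). The distribution $q$ in Appendix A.4 is the normalized maximum-likelihood distribution of Shtarkov (1987). The function $\kappa$ is known from bounded-range privacy mechanisms (Dong et al., 2020).
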